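\documentclass{amsart}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gr}{\mathrm G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}
\title{Accuracy of Grassmannian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Auderset, Mazza and Ruh proved that the covariance matrix, up to a factor,
of $n$ Gaussian subspaces of dimension $r$ in $\R^m$ or $\C^m$ almost surely
has a unique maximum likelihood estimate when $\rho=m^2/(nr(m-r))<1$. Under
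this hypothesis alone, we determine how far the estimate lies from the true
parameter. Its error in Hilbert's projective metric has the exact order
$\log\frac{1+\sqrt\rho}{1-\sqrt\rho}$, uniformly in $m$, $r$, $n$ and the
parameter.

In particular, five subspaces of dimension $m/2$ determine the shape of the
covariance up to a distortion that does not grow with $m$. The error is
unbounded precisely when $\rho$ approaches $1$.
\end{abstract}
\maketitle

\section{Introduction}
An observation is sometimes a linear subspace rather than a vector. The basic
model for such data is the matrix angular Gaussian distribution \cite{chikuse},
the law of the span of $r$ centered normal vectors in dimension $m$.
Auderset, Mazza and Ruh \cite{amr} characterized the samples having a unique
maximum likelihood estimate, which they call the Grassmannian estimate (GE).
They showed that almost all samples of size
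\begin{equation}\label{size}
n>\frac{m^2}{r(m-r)}
\end{equation}
have one. Their theorem does not say whether the estimate is anywhere near the
true parameter. Ciobotaru and Mazza \cite{cm} later proved consistency and
asymptotic normality as $n\to\infty$, with $m$ and $r$ fixed.

More is known for $r=1$, where the GE is Tyler's estimator \cite{tyler}. Its
spectrum for $n$ proportional to $m$ is described in \cite{zcs}. Franks and
Moitra \cite{fm} obtained finite sample bounds with logarithmic losses. Lau and
Ramachandran \cite{lr} removed these losses and found an operator norm error
$O(\sqrt{m/n})$ when $n/m$ exceeds a large constant. For the related matrix and
tensor normal models, see \cite{forw} and \cite{hc}. These finite sample
results are perturbative: they require the sample size to be a large multiple
of the existence threshold.

We find the order of the error for every $r$ and in the whole range
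\eqref{size}, with matching upper and lower bounds. This includes two
situations that perturbation around the true parameter does not reach. In the
first, \eqref{size} barely holds, and the error diverges logarithmically. In the
second, which does not occur for $r=1$, the sample size stays fixed, possibly at
$n=5$, while the dimension grows.

Section 2 recalls the model. Section 3 states our main result,
Theorem~\ref{main}, and illustrates it by two examples. Section 4 proves the
lower bound and reduces the upper bound to the case $2r\le m\le nr/2$. This case
is treated in Section 5 for large $n$ and in Section 6 for fixed $n$.

\section{The Grassmannian model}
\subsection{Distributions and estimates}
Let $\F=\R$ or $\C$, let $\beta=\dim_\R\F$, and let $\Gr(m,r)$, $0<r<m$, be the
manifold of $r$-dimensional subspaces of $\F^m$. The parameter $\Sigma$ is a
positive definite matrix of determinant $1$. A sample consists of the ranges
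$U_1,\dots,U_n$ of $m\times r$ matrices $X_1,\dots,X_n$ whose columns are
independent centered normal vectors of covariance $\Sigma$. We put
\[
X=(X_1,\dots,X_n),\qquad \alpha=\frac rm,\qquad x=n\alpha,\qquad
\rho=\frac{m^2}{nr(m-r)}=\frac1{n\alpha(1-\alpha)}.
\]
We always assume $\rho<1$, which forces $n\ge5$ and $x>1$.

We use two results of \cite{amr}. First, the GE $\widehat\Sigma$ almost surely
exists and is unique. Second, its positive multiples are exactly the positive
definite solutions $S$ of the likelihood equation
\begin{equation}\label{like}
XBX^*=xS,\qquad B=\diag(B_1,\dots,B_n),\quad B_i=(X_i^*S^{-1}X_i)^{-1}.
\end{equation}
We call any such $S$ a GE, and $B$ its weight matrix. Let $g=S^{1/2}$, and let
$P_i$ and $Q_i$ be the orthogonal projectors onto $U_i$ and $g^{-1}U_i$. Then
$(I-P_i)gQ_i=0$, and \eqref{like} reads
\begin{equation}\label{tight}
Q_1+\dots+Q_n=xI.
\end{equation}
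Since $(g^{-1}U_i)^\perp=gU_i^\perp$, \emph{the matrix $S^{-1}$ is a GE of
$U_1^\perp,\dots,U_n^\perp$.}

\subsection{The error}
For a matrix $A$ with positive eigenvalues, let $\kappa(A)$ be the ratio of the
largest to the smallest. We measure the error by Hilbert's projective distance
\[
\delta=\log\kappa(\Sigma^{-1}\widehat\Sigma).
\]
It lies between $\|\log(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})\|$ and twice
this number. Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ will be the
Frobenius norm. By equivariance, the law of $\delta$ does not depend on $\Sigma$,
so \emph{we take $\Sigma=I$ in all proofs.} By the remark after \eqref{tight},
this law is the same for $r$ and $m-r$. The letters $c,C$ denote positive
constants that may change from line to line. They are absolute, except in
Section 6.

\section{Accuracy of the Grassmannian estimate}
\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending on
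nothing else, with the following property. For any $\Sigma$ and any
$n>m^2/(r(m-r))$, the GE of a sample of size $n$ in the real or complex
Grassmannian $\Gr(m,r)$ satisfies
\[
\frac1{C_\varepsilon}\log\frac{1+\sqrt\rho}{1-\sqrt\rho}\ \le\ \delta\ \le\
C_\varepsilon\log\frac{1+\sqrt\rho}{1-\sqrt\rho}
\]
with probability at least $1-\varepsilon$.
\end{theorem}

\begin{corollary}
Along any sequence of triples $(m,r,n)$ satisfying \eqref{size}, the error
tends to $0$ in probability if and only if $\rho\to0$. It is bounded in
probability if and only if $\limsup\rho<1$.
\end{corollary}

We do not track the dependence of $C_\varepsilon$ on $\varepsilon$ in general.
For small $\rho$ we obtain an exponential tail, whose case $r=1$, $\F=\R$ is
Theorem 1.1 of \cite{lr}.

\begin{theorem}\label{tail}
There are absolute constants $c,C$ such that
$\Pb(\delta>t)\le Ce^{-cmt^2/\rho}$ whenever $C\sqrt\rho\le t\le c$.
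\end{theorem}

Before turning to the proofs, we look at two special cases.

\begin{example}
Let $m=2r$, so that $\rho=4/n$. \emph{For all $n\ge5$ the error has order
$n^{-1/2}$, whatever the dimension.} The number five cannot be lowered, since no
sample of size $4$ in the complex Grassmannian $\Gr(4,2)$ has a unique GE
\cite{amr}.
\end{example}

\begin{example}
Let $n=5$. The pairs $(m,r)=(3,1),(7,2),(18,5),(47,13),\dots$, generated by
$(m,r)\mapsto(4m-5r,m-r)$, satisfy $5r(m-r)=m^2+1$. Hence $1-\rho=1/(m^2+1)$.
\emph{The GE is almost surely unique, but its error has order $\log m$.}
\end{example}

\section{Complements of a sample}
We shall use some standard facts on a Wishart matrix $A=GG^*$, where $G$ is a
standard normal $p\times q$ matrix with $p<q$. Put $k=q-p+1$. The matrices $A$
and $A^{-1/2}G$ are independent, and $v^*A^{-1}v$ has the law of
$\beta/\chi^2_{\beta k}$ for any unit vector $v$. Moreover
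$\Pb(\|A\|\ge tq)\le e^{-ctq}$ for $t\ge C$, and
$\Pb(\lambda_{\min}(A)\le tk^2/q)\le(Ct)^{k/2}$ for $t>0$ (see \cite{cd}).
For $l$ copies of $A$, a union bound therefore gives
\begin{equation}\label{wishart}
\E\log\kappa\bigl(\diag(A_1,\dots,A_l)\bigr)\le
C\Bigl(\log\frac{2q}k+\frac{\log l}k\Bigr).
\end{equation}

\subsection{Reduction}
We alternate orthogonal complements with a second operation, known as the
Naimark complement or castling transform. This device was used for existence
questions in \cite{krs}, \cite{cfmwz} and \cite{dmw}. Here we follow its effect
on the error. Put
\[
m'=nr-m,\qquad x'=\frac{nr}{m'},\qquad \Delta=nr(m-r)-m^2=mm'-nr^2>0.
\]
As $\Delta$ is symmetric in $m$ and $m'$, we have $m'>r$, and $(m',r,n)$
satisfies \eqref{size}.

The range $W$ of $X^*$ is uniform in $\Gr(nr,m)$. We can thus couple $X$ with a
standard normal $m'\times nr$ matrix $X'=(X_1',\dots,X_n')$ such that $X'^*$ has
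range $W^\perp$.

\begin{lemma}\label{naimark}
The matrix $S'=X'B^{-1}X'^*/x'$ is a GE of $X'$, with weight matrix $B^{-1}$.
\end{lemma}
\begin{proof}
The projector onto $B^{1/2}W$ is $B^{1/2}X^*(xS)^{-1}XB^{1/2}$, and its diagonal
blocks are $I/x$. The complementary projector, onto $B^{-1/2}W^\perp$, is
$B^{-1/2}X'^*(x'S')^{-1}X'B^{-1/2}$. Its diagonal blocks are $(1-1/x)I=I/x'$.
Hence $X_i'^*S'^{-1}X_i'=B_i$.
\end{proof}

Call $(m,r,n)$ \emph{reduced} if $r\le m/2$ and $x\ge2$. In this case
$1/\rho\ge2(1-2/n)$, so $\rho\le5/6$. The following is proved in Sections 5
and 6.

\begin{proposition}\label{reduced}
The variables $\delta/\sqrt\rho$ are bounded in probability, uniformly over
reduced triples.
\end{proposition}

For a general triple, start with $(m_0,r_0)=(m,\min\{r,m-r\})$. As long as
$x_j=nr_j/m_j<2$, put
\[
m_{j+1}=nr_j-m_j<m_j,\qquad r_{j+1}=\min\{r_j,m_{j+1}-r_j\}.
\]
The process preserves $\Delta$ and stops at a reduced triple $(m_J,r_J,n)$. We
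couple the successive samples by Lemma~\ref{naimark}, followed if necessary by
orthogonal complements. At each stage we draw normal matrices conditionally on
their ranges $U_i$.

If $r_j\le m_{j+1}/2$, then $x_{j+1}=x_j/(x_j-1)>2$ and the process stops. Hence
\begin{equation}\label{geom}
m_{j+1}<2r_j<\tfrac45m_j\qquad(j\le J-2).
\end{equation}

\subsection{The upper bound}
We deduce the upper bound of Theorem~\ref{main} from
Proposition~\ref{reduced}. We may assume $J\ge1$, so that $\rho>1/x_0>1/2$.

Consider one step, dropping the index $j$. By \eqref{like} and
Lemma~\ref{naimark},
\[
\kappa(S)\le\kappa(XX^*)\,\kappa(B)\le
\kappa(XX^*)\,\kappa\bigl(\diag(X_i'^*X_i')\bigr)\,\kappa(S').
\]
Since $nr<2m$, \eqref{wishart} bounds the mean logarithm of the first two
factors by
\[
C\Bigl(\log\frac{4m}{m'}+\log\frac{2m'}{m'-r}+\frac{\log n}{m'-r}\Bigr).
\]
This is at most $C\log(2m/m')$. Indeed, if $r\le m'/2$, use $n<2m$ and
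$\log(2m)/m'\le1+\log(2m/m')$. If $r>m'/2$, use $n<4m/m'$, together with
$m'/(m'-r)<n$, which follows from $\Delta>0$.

We sum over the steps and use \eqref{geom} to bound $J$. The error $\delta$ then
exceeds that of the reduced sample by at most a nonnegative variable of mean
$\le C\log(2m/m_J)$. Now $\Delta<m_{J-1}m_J\le mm_J$, whence
\[
\frac m{m_J}<\frac{m^2}\Delta=\frac\rho{1-\rho}.
\]
Markov's inequality and Proposition~\ref{reduced} give
$\delta\le C_\varepsilon\log(2/(1-\rho))$ with probability at least
$1-\varepsilon$. As $\rho>1/2$, this is the desired bound.\qed

\subsection{The lower bound}
\begin{lemma}\label{low1}
With probability at least $1-\varepsilon$, $\delta\ge\sqrt\rho/C_\varepsilon$.
\end{lemma}
\begin{proof}
Assume $r\le m/2$ and let $A=XX^*$. Up to a factor, $S=A^{1/2}TA^{1/2}$, where
$T$ is the GE of $A^{-1/2}X$ and is independent of $A$. Let $v$ be a unit
eigenvector of $T$. Kantorovich's inequality for $T^{1/2}AT^{1/2}$, which has the
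spectrum of $S$, gives $(v^*Av)(v^*A^{-1}v)\le\cosh^2(\delta/2)$. Hence
\[
\frac{\delta^2}4\ge1-\frac1{(v^*Av)(v^*A^{-1}v)}.
\]
The right side has the law of the squared cosine of the angle between a normal
vector in $\F^{nr}$ and a fixed subspace of dimension $m-1$. This is a quotient
of a $\chi^2_{\beta(m-1)}$ variable by a $\chi^2_{\beta nr}$ variable. It exceeds
$m/(C_\varepsilon nr)$ with probability at least $1-\varepsilon$, and
$m/(nr)\ge\rho/2$.
\end{proof}

\begin{lemma}\label{low2}
With probability at least $1-\varepsilon$,
$\delta\ge\log\frac1{1-\rho}-C_\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Gamma(S)=m^{-2}\tr S\,\tr S^{-1}$, so that
$1\le\Gamma(S)=\Gamma(S^{-1})\le\kappa(S)$. Consider one step of the reduction,
and put
\[
\zeta_1=(m'+1)\frac{\tr S^{-1}}{\tr B^{-1}},\qquad
\zeta_2=(m-r+1)\frac{\tr B}{x\tr S}.
\]
Let $A=XX^*$ and $R=A^{1/2}S^{-1}A^{1/2}$. Then $\tr S^{-1}=\tr(A^{-1}R)$ and
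$\tr B^{-1}=\tr R$, and $R/\tr R$ is independent of $A$. Likewise, let
$A_i=X_i^*X_i$ and $R_i=A_i^{1/2}B_iA_i^{1/2}$. Then
$\tr B=\sum\tr(A_i^{-1}R_i)$ and $x\tr S=\sum\tr R_i$. Up to a common factor,
the $R_i$ depend only on the matrices $X_iA_i^{-1/2}$, which are independent of
the $A_i$.

So each of $\zeta_1,\zeta_2$ is conditionally a convex combination of variables
of law $\beta k/\chi^2_{\beta k}$, with $k=m'+1$ and $k=m-r+1$ respectively.
Jensen's inequality for $(1/\zeta-1)_+$ and $(\zeta-1)_+$ gives
\[
\E(\log\zeta)_-\le Ck^{-1/2},\qquad\text{and}\qquad
\E(\log\zeta)_+\le Ck^{-1/2}\quad\text{if }k\ge3.
\]
The same holds for the corresponding variables of the sample $X'$,
\[
\zeta_1'=(m+1)\frac{\tr S'^{-1}}{\tr B},\qquad
\zeta_2'=(m'-r+1)\frac{\tr B^{-1}}{x'\tr S'}.
\]
The weights cancel in the identity
\[
\frac{\Gamma(S)}{\Gamma(S')}=
\frac{m'(m+1)(m-r+1)}{m(m'+1)(m'-r+1)}\cdot
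\frac{\zeta_1\zeta_2'}{\zeta_2\zeta_1'}.
\]
Since $m>m'>r$, both variables in the denominator have $k\ge3$. Hence
\[
\log\frac{\Gamma(S)}{\Gamma(S')}\ge\log\frac{m-r}{m'-r}-Z,\qquad
Z\ge0,\quad\E Z\le C(m'-r)^{-1/2}.
\]
At step $j$ this mean is at most $Cr_{j+1}^{-1/2}$. These bounds have a bounded
sum, because \eqref{geom} and $1<x_j<2$ give $r_j\ge\frac12(5/4)^{J-1-j}$ for
$j<J$. Finally, $1-\rho=\Delta/(nr(m-r))$. The product of the ratios
$(m-r)/(m'-r)$ over all steps is therefore $(1-\rho_J)/(1-\rho)$, where
$\rho_J\le5/6$. Markov's inequality concludes the proof.
\end{proof}

The lower bound of Theorem~\ref{main} follows from Lemma~\ref{low2} when
$\log\frac1{1-\rho}\ge2C_\varepsilon$, and from Lemma~\ref{low1} otherwise.

\section{Samples of large size}
The next lemma will be applied once to the estimate and once to its weights.
The use of Cheeger's inequality comes from \cite{fm}. The idea of solving a
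constrained problem, and then removing the constraint by symmetry and
concentration, comes from \cite{hc}.

Let $\cA$ be the algebra of block diagonal matrices with $l$ blocks of size $p$,
acting on $\F^M$ with $M=lp$. Let $\cA_0$ be its space of self-adjoint elements
of trace zero. Let $W_1,\dots,W_\nu$ be independent uniform subspaces of $\F^M$
of dimension $\gamma M$, where $0<\gamma\le1/2$, and put $w=\gamma\nu$. Write
$\Pi_i(H)$ for the orthogonal projector onto $e^HW_i$, and $\Pi_i=\Pi_i(0)$.

\begin{lemma}\label{perturb}
Let $C\sqrt{(p+\log l)/(wM)}\le t\le c$. With probability at least
$1-Ce^{-cwMt^2}$, there is $H\in\cA_0$ with $\|H\|\le t$ such that all diagonal
blocks of $\sum_i\Pi_i(H)$ equal $wI$.
\end{lemma}
\begin{proof}
We may assume that $wM/(p+\log l)$ is large. If $f$ is $1$-Lipschitz for the
distance $(\sum\|\Pi_i-\Pi_i'\|_2^2)^{1/2}$, concentration on products of special
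orthogonal or unitary groups \cite[Ch.~5]{meckes} gives
\begin{equation}\label{conc}
\Pb(|f-\E f|>u)\le2e^{-cMu^2},\qquad\operatorname{Var}f\le C/M.
\end{equation}

\emph{Step 1: a good event.} Let $\mathcal E$ be the event that
\begin{itemize}
\item[(a)] the diagonal blocks of $\sum\Pi_i$ have norm at most $16w$, and
\item[(b)] $f_E:=(\sum\|(I-E)\Pi_iE\|_2^2)^{1/2}\ge\sqrt{ws}/8$ for all orthogonal
projectors $E\in\cA$ of rank $s\le M/2$.
\end{itemize}
We claim that $\Pb(\mathcal E)\ge1-Ce^{-cwM}$. For (a), apply \eqref{conc} to
$(\sum|\Pi_iv|^2)^{1/2}$, whose mean square is $w$, with $v$ in a $\frac12$-net of
the unit sphere of each block. Property (a) implies
\begin{equation}\label{upper}
\sum\|\Pi_iT\|_2^2\le16w\|T\|_2^2,\qquad\sum\|T\Pi_i\|_2^2\le16w\|T\|_2^2
\qquad(T\in\cA).
\end{equation}
For (b), an off-diagonal entry of $\Pi_i$ has mean square
\[
\frac{\gamma(1-\gamma)\beta M}{(\beta M+2)(M-1)}\ge\frac\gamma{4M}.
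\]
So $\E f_E^2\ge ws/8$, and $\Pb(f_E<\sqrt{ws}/4)\le2e^{-cwMs}$. By
\eqref{upper}, $|f_E-f_{E'}|\le8\sqrt w\,\|E-E'\|_2$. Choosing the ranks of the
blocks and then orthonormal bases, we see that the projectors of rank $s$ in
$\cA$ have a $\sqrt s/64$-net of size at most $l^sC^{ps}$. A union bound proves
the claim.

Let $K\in\cA_0$, with an orthonormal eigenbasis $(v_e)$ adapted to the blocks.
On $\mathcal E$, the graph with weights $\sum_i|v_e^*\Pi_iv_f|^2$ has degrees at
most $16w$, and each set of $s\le M/2$ vertices has boundary weight at least
$ws/64$. Cheeger's inequality, applied to the eigenvalues of $K$ as a function
on the vertices, gives
\begin{equation}\label{gap}
\sum\|(I-\Pi_i)K\Pi_i\|_2^2=\tfrac12\sum\|[\Pi_i,K]\|_2^2\ge cw\|K\|_2^2.
\end{equation}

\emph{Step 2: monotonicity.} Let $\Phi(H)$ be the orthogonal projection of
$\sum\Pi_i(H)$ onto $\cA_0$. Let $\mathcal B=\{H\in\cA_0:\|H\|\le\eta\}$, for a
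small absolute constant $\eta$. The derivative of $\Phi$ satisfies
\[
\langle K,d\Phi_H(K)\rangle=2\operatorname{Re}\sum
\bigl\langle(I-\Pi_i(H))K\Pi_i(H),\,(I-\Pi_i(H))T\Pi_i(H)\bigr\rangle,
\]
where $T=d\exp_H(K)e^{-H}\in\cA$. For $H\in\mathcal B$, both $T$ and
$e^{-H}Ke^H$ are within $C\eta\|K\|_2$ of $K$. Since
$\Pi_i(H)\le e^{2\eta}e^H\Pi_ie^H$, the bounds \eqref{upper} hold for the
$\Pi_i(H)$ with a larger constant. Since $(I-\Pi_i)e^{-H}\Pi_i(H)=0$ and
$\Pi_i(H)e^H\Pi_i=e^H\Pi_i$, we also have
\[
\|(I-\Pi_i(H))K\Pi_i(H)\|_2\ge e^{-2\eta}\|(I-\Pi_i)e^{-H}Ke^H\Pi_i\|_2.
\]
Together with \eqref{gap}, these estimates give, on $\mathcal E$ and for $\eta$
small enough,
\begin{equation}\label{mono}
\langle H-H',\Phi(H)-\Phi(H')\rangle\ge cw\|H-H'\|_2^2
\qquad(H,H'\in\mathcal B).
\end{equation}

\emph{Step 3: the constrained solution.} By Brouwer's theorem, there is
$H_*\in\mathcal B$ with $\langle\Phi(H_*),H-H_*\rangle\ge0$ for all
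$H\in\mathcal B$. It is unique on $\mathcal E$ by \eqref{mono}. For two samples
in $\mathcal E$, \eqref{mono} also gives
\[
cw\|H_*-H_*'\|_2\le\|\Phi(H_*')-\Phi'(H_*')\|_2.
\]
For $H\in\mathcal B$, the difference $D=\Pi_i(H)-\Pi_i'(H)$ satisfies
\[
\|D\|_2=\sqrt2\,\|(I-\Pi_i'(H))\Pi_i(H)\|_2\le e^{2\eta}\|\Pi_i-\Pi_i'\|_2,
\qquad D=\Pi_i(H)D+D\Pi_i'(H).
\]
By \eqref{upper}, $\Phi(H)$ is thus a $C\sqrt w$-Lipschitz function of the sample
on $\mathcal E$. So $H_*$ is $C/\sqrt w$-Lipschitz there.

Under unitary elements of $\cA$ and permutations of the blocks, $\mathcal E$ is
invariant and $H_*$ is equivariant. Hence $\E(H_*\mid\mathcal E)$ is scalar, and
therefore zero. For a unit vector $v$ in a block, extend $v^*H_*v$ from
$\mathcal E$ to a function $f$ with the same Lipschitz constant. As
$\Pb(\mathcal E)\ge1/2$,
\[
|\E f|\le2(\operatorname{Var}f)^{1/2}\le C/\sqrt{wM}\le t/4.
\]
Now \eqref{conc}, applied on a $\frac14$-net in each block, gives
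$\|H_*\|\le t<\eta$ with the stated probability. Then $H_*$ is interior to
$\mathcal B$, and $\Phi(H_*)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
Assume $r\le m/2$. Take $l=1$, $p=m$ and $W_i=U_i$, so that
$w=x\in[1/\rho,2/\rho]$. By \eqref{tight}, $e^{-2H}$ is the GE. Hence
$\delta\le4\|H\|$.
\end{proof}

\begin{lemma}\label{many}
Along a sequence of reduced triples with $n\to\infty$ and $x$ bounded, $\delta$
is bounded in probability.
\end{lemma}
\begin{proof}
In Lemma~\ref{perturb}, take $l=n$, $p=r$, $\nu=1$ and $W_1=W$. Then
$\gamma=w=1/x\le1/2$ and $wM=m$, and
\[
(r+\log n)/m\le x(1+\log n)/n\to0.
\]
With probability tending to one, we obtain a block diagonal $B=e^{2H}$ with
$\kappa(B)\le C$ such that the projector onto $B^{1/2}W$ has diagonal blocks
$I/x$. This means that $S=XBX^*/x$ solves \eqref{like}. So
$\kappa(S)\le C\kappa(XX^*)$, and \eqref{wishart} applies with $q=nr\ge2m$.
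\end{proof}

\section{Samples of fixed size}
In this section $n\ge5$ is fixed, and constants may depend on $n$. We let
$m\to\infty$, with $r$ subject only to $\rho\le5/6$. This condition is symmetric
in $r$ and $m-r$, and it implies $1/n\le\alpha\le1-1/n$.

\begin{proposition}\label{fixed}
There is a constant $C$ such that $\Pb(\kappa(S)\le C)\to1$.
\end{proposition}

We first show that the spectrum of $S$ cannot have two large parts far from each
other. The main work is then to exclude a small number of outlying eigenvalues.

\subsection{Counting small angles}
Let $d_\theta(U_i,V)$ be the largest dimension of a subspace of $V$ on which
$I-P_i$ has norm at most $\theta$. The next lemma is a metric form of the count of
constants in \cite{amr}.

\begin{lemma}\label{angles}
There is a constant $\theta\in(0,1)$ such that, with probability tending to one,
\begin{equation}\label{stable}
\sum_{i=1}^nd_\theta(U_i,V)\le xs-\tfrac1{10}\min\{s,m-s\}
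\end{equation}
for all subspaces $V$ of $\F^m$, where $s=\dim V$.
\end{lemma}
\begin{proof}
The pairs $(U,V)$ and $(U^\perp,V^\perp)$ have the same principal angles in
$(0,\pi/2)$. Hence $d_\theta(U^\perp,V^\perp)=d_\theta(U,V)+m-r-s$, and
\eqref{stable} is invariant under orthogonal complements. We may thus assume
$1\le s\le m/2$.

For a fixed subspace $R$ of dimension $d$,
\begin{equation}\label{ball}
\Pb\bigl(\|(I-P_i)|_R\|\le5\theta\bigr)\le(C\theta)^{\beta d(m-r)}.
\end{equation}
To see this, fix $U_i$ instead and let $R$ be the range of a standard normal
$m\times d$ matrix $G$. The event $\|G\|_2^2\le2md$ is independent of $R$ and has
probability at least $1/2$. When both events occur, the normal vector $(I-P_i)G$,
of real dimension $\beta d(m-r)$, has norm at most $C\theta\sqrt{d(m-r)}$. This
gives \eqref{ball}.

For the operator norm on projectors, $\Gr(p,d)$ has a $\theta$-net of size at most
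$(C/\theta)^{\beta d(p-d)}$ \cite{szarek}. Suppose that $V$ violates
\eqref{stable}, and let $d_i=d_\theta(U_i,V)$. For $\theta\le1/2$, there are a net
point $V_0\in\Gr(m,s)$, and net points $R_i$ among the $d_i$-dimensional
subspaces of $V_0$, with $\|(I-P_i)|_{R_i}\|\le5\theta$. For given $s$ and $d_i$,
this has probability at most $C^{ms}\theta^{\beta e}$, where
\[
e=\sum d_i(m-r-s+d_i)-s(m-s).
\]
The mean of the $d_i$ exceeds $(\alpha-\eta)s$, with $\eta=1/(10n)$. By convexity,
\[
\sum d_i(m-r-s+d_i)\ge n(\alpha-\eta)(1-\alpha-\eta)s(m-s)
\ge\bigl(\tfrac65-\tfrac1{10}\bigr)s(m-s).
\]
So $e\ge ms/20$. It remains to take $\theta$ small, and to sum over $s$ and the at
most $(s+1)^n$ lists $(d_i)$.
\end{proof}

For an $m\times m$ matrix $z$, let $N_z(t)$ be the number of its singular values
greater than $t$, and let $e(z)=\sum\|(I-P_i)zQ_i\|_2^2$. Recall that $e(g)=0$.

\begin{lemma}\label{growth}
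There is a constant $\omega\in(0,1)$ such that, when \eqref{stable} holds,
\[
N_z(\omega t)-N_z(t)\ge c\min\{N_z(t),m-N_z(t)\}-Ce(z)/t^2
\]
for all $z$ and all $t>0$.
\end{lemma}
\begin{proof}
Write $\bar N(t)$ for the minimum above, and put $\eta=1/(20n)$ and
$\omega=\theta\sqrt\eta/2$. Let $F$ project onto the right singular vectors of $z$
with singular value greater than $t$. Let $V$ be the span of the left singular
vectors with singular value greater than $\omega t$.

The compression of $F$ to the range of $Q_i$ has at most $\bar N(t)$ eigenvalues
in $(0,1)$. So $|Fy|^2\ge\eta|y|^2$ on a subspace of this range of dimension at
least $\tr(FQ_i)-\eta\bar N(t)$. After discarding at most
$\|(I-P_i)zQ_i\|_2^2/(\omega t)^2$ dimensions, we also have
$|(I-P_i)zy|\le\omega t|y|$. For such $y$, the projection $v$ of $zy$ onto $V$
satisfies
\[
|v|\ge t\sqrt\eta\,|y|,\qquad|(I-P_i)v|\le2\omega t|y|\le\theta|v|.
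\]
Summing dimensions over $i$, we get from \eqref{tight} and \eqref{stable}
\[
xN_z(t)-\frac{\bar N(t)}{20}-\frac{e(z)}{(\omega t)^2}\le
xN_z(\omega t)-\frac{\bar N(\omega t)}{10}.
\]
Now use $\bar N(\omega t)\ge\bar N(t)-(N_z(\omega t)-N_z(t))$.
\end{proof}

\subsection{An auxiliary linear system}
To deal with outliers, we use the likelihood equation to produce solutions of a
linear system whose coefficients are linear in $X$.

Define $a_0=n$, $1/a_j+1/b_j=1$ and $a_{j+1}=n-b_j$. Let $a>b$ be given by
$a+b=ab=n$, so that $a>5/2$. The map $t\mapsto n-t/(t-1)$ is an increasing
contraction of $[a,\infty)$ fixing $a$. Hence $a_j\downarrow a$ and
$b_j\uparrow b$, strictly and exponentially fast. Since
$(x-b)(a-x)=n/\rho-n\ge n/5$,
\begin{equation}\label{inside}
x-b=b(a\alpha-1)\ge c,\qquad a-x=a(1-b\alpha)\ge c.
\end{equation}

We construct Hilbert spaces $\cH_j,\cK_j$ of dimension at most $n^j$ and
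isometries
\[
\varphi_{ji}:\cK_j\to\cH_j,\qquad\psi_{ji}:\cK_j\to\cH_{j+1}\qquad(1\le i\le n).
\]
This is the classical iteration of the two complements \cite{krs}. Start with
$\cH_0=\cK_0=\F$ and $\varphi_{0i}=1$. Given
$\sum_i\varphi_{ji}\varphi_{ji}^*=a_jI$, choose $\cH_{j+1}$ and the $\psi_{ji}$ so
that
\begin{equation}\label{unitary}
(y_i)\mapsto\Bigl(a_j^{-1/2}\sum\varphi_{ji}y_i,\ b_j^{-1/2}\sum\psi_{ji}y_i\Bigr)
\end{equation}
is a unitary map from $\cK_j^n$ onto $\cH_j\oplus\cH_{j+1}$. Then the $\psi_{ji}$
are isometries, $\sum_i\psi_{ji}\psi_{ji}^*=b_jI$ and
$\sum_i\varphi_{ji}\psi_{ji}^*=0$. Next choose $\cK_{j+1}$ and isometries with
\begin{equation}\label{compl}
\varphi_{j+1,i}\varphi_{j+1,i}^*+\psi_{ji}\psi_{ji}^*=I,
\end{equation}
and continue.

For $y=(y_i)\in(\F^r\otimes\cK_j)^n$, put
\[
\sigma_j^Xy=\sum(X_i\otimes\varphi_{ji})y_i,\qquad
\tau_j^Xy=\sum(X_i\otimes\psi_{ji})y_i.
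\]
Define also
\[
p_0=x,\qquad q_j=b_j(1-p_j/a_j),\qquad p_{j+1}=x-q_j.
\]
By induction, $x-b\le p_j\le x$ and $1-x/a\le q_j\le b$. The recursion for $p_j$
is affine with slope $b_j/a_j\le b/a<1$. So $p_j$ and $q_j$ converge
exponentially fast, to $a(x-b)/(a-b)$ and $b(a-x)/(a-b)$ respectively, and
\begin{equation}\label{ratio}
\frac{q_j}{p_j}=\frac{1-b\alpha}{a\alpha-1}+O(e^{-cj}).
\end{equation}

Let $k=\lceil\log^2m\rceil$. For $y=(y_0,\dots,y_{k-1})$ with
$y_j\in(\F^r\otimes\cK_j)^n$, set $y_k=0$ and
\[
D_jy=q_{j-1}^{-1/2}\tau_{j-1}^Xy_{j-1}-p_j^{-1/2}\sigma_j^Xy_j
\qquad(1\le j\le k).
\]
These operators obey the same inequality as the differences of a scalar sequence
vanishing at $k$.

\begin{lemma}\label{hardy}
With probability tending to one, $m|y_0|^2\le Ck\sum_{j=1}^k|D_jy|^2$ for all $y$.
\end{lemma}

The proof splits a Gaussian matrix into creation and annihilation parts, a
method developed in \cite{bknpw}; see also \cite{ht} and \cite{lehner} for norm
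bounds with operator coefficients. The point here is that suitable weights stay
bounded.

\begin{proof}
\emph{Step 1: weights.} Put $\pi_0=0$ and $\xi_0=b/b_0>1$. For $j\ge1$, define
$\pi_j$ and $\xi_j$ by
\begin{equation}\label{weights}
\alpha(b_{j-1}\xi_{j-1}+a_j\pi_j)=1-\frac1k,\qquad\pi_j+\xi_j=1+\frac1k.
\end{equation}
For large $m$ and $j\ge1$, induction and \eqref{inside} give
\[
c\le\frac{1-1/k-b\alpha}{n\alpha}\le\pi_j\le\frac1{a\alpha}\le1-c,
\qquad c\le\xi_j\le1.
\]
The recursion for $\pi_j$ is again affine with slope at most $b/a$. Hence
$\pi_j=(1/\alpha-b)/(a-b)+O(k^{-1}+e^{-cj})$, and
\[
\frac{\xi_j}{\pi_j}=\frac{a\alpha-1}{1-b\alpha}+O(k^{-1}+e^{-cj}).
\]
\emph{The main term is exactly the inverse of that in \eqref{ratio}.} So the
numbers defined by
\[
\mu_1=1,\qquad\mu_{j+1}=\frac{q_j\xi_j}{p_j\pi_j}\,\mu_j\quad(j\ge1),\qquad
\nu_j=\frac{\mu_{j+1}}{q_j\xi_j}\quad(j\ge0)
\]
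lie between two positive constants for $j\le k$. Note that $\mu_j/p_j=\pi_j\nu_j$
for $j\ge1$.

The operator $\cD y=(\sqrt{\mu_j/m}\,D_jy)_{1\le j\le k}$ has the form
$m^{-1/2}\sum X_i\otimes L_i$, where
$L_i:\bigoplus_{j=0}^{k-1}\cK_j^n\to\bigoplus_{j=1}^k\cH_j$ is given by
\[
(L_iy)_j=\sqrt{\mu_j}\,\bigl(q_{j-1}^{-1/2}\psi_{j-1,i}y_{j-1,i}
-p_j^{-1/2}\varphi_{ji}y_{ji}\bigr).
\]
Let $\Lambda=\diag(\nu_j)$ on the source space. Then
\begin{equation}\label{coeff}
\sum L_i^*L_i=\diag\bigl((\pi_j+\xi_j)\nu_j\bigr),\qquad
\alpha\sum L_i\Lambda^{-1}L_i^*\le\Bigl(1-\frac1k\Bigr)I.
\end{equation}
The identity holds because $\psi_{j-1,i}$ and $\varphi_{ji}$ have orthogonal
ranges. In the inequality, the off-diagonal blocks vanish because
$\sum_i\varphi_{ji}\psi_{ji}^*=0$. The diagonal blocks are given by
\eqref{weights}, with the term $a_k\pi_k$ absent from the last one.

\emph{Step 2: polynomial vectors.} We may treat the $X_i$ as real. Indeed, in the
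complex case, splitting $X_i$ into real and imaginary parts replaces $L_i$ by the
two coefficients $L_i/\sqrt2$ and $\sqrt{-1}\,L_i/\sqrt2$, which preserves
\eqref{coeff}.

Let $y$ now depend polynomially on $X$, with degree at most $d=\sqrt m$, and write
$\|y\|_*^2=\E|y|^2$. Multiplication by the entry $(X_i)_{ef}$ equals
$\partial_{ief}^*+\partial_{ief}$, where $\partial_{ief}$ is the partial
derivative and the adjoint is taken for the Gaussian measure. Write
$\cD=\cD_++\cD_-$ accordingly, and let $y^f$ be the components of $y$ along the
basis of $\F^r$. The commutation relations give
\[
\|\cD_+y\|_*^2=\sum_i\|L_iy\|_*^2+\frac1m\sum_{e,i,f,i',f'}
\E\bigl\langle\partial_{i'ef'}L_iy^f,\ \partial_{ief}L_{i'}y^{f'}\bigr\rangle.
\]
A polynomial $u$ of degree at most $d$ satisfies
$\sum\|\partial_{ief}u\|_*^2\le d\|u\|_*^2$. By Cauchy--Schwarz, the last term is
therefore at most $(d/m)\sum\|L_iy\|_*^2$ in absolute value.

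The same computation with rows and columns exchanged gives, for $u$ of degree at
most $d$,
\[
\|\Lambda^{-1/2}\cD_-^*u\|_*^2\le\frac{r+d}m\sum\|\Lambda^{-1/2}L_i^*u\|_*^2
\le\Bigl(1+\frac dr\Bigr)\Bigl(1-\frac1k\Bigr)\|u\|_*^2.
\]
By duality, $\|\cD_-y\|_*^2\le(1+d/r)(1-1/k)\|\Lambda^{1/2}y\|_*^2$. In
particular $\|\cD y\|_*\le C\|y\|_*$. The elementary inequality
$k|u+v|^2\ge|u|^2-(1-1/k)^{-1}|v|^2$ and \eqref{coeff} now give, for large $m$,
\[
k\|\cD y\|_*^2\ge\sum_j\nu_j\Bigl(\pi_j+\xi_j-1-\frac C{\sqrt m}\Bigr)\|y_j\|_*^2
\ge c\Bigl(\|y_0\|_*^2+\frac1k\sum_{j\ge1}\|y_j\|_*^2\Bigr).
\]

\emph{Step 3: moments.} Let $\Theta$ multiply $y_0$ by $\sqrt k$ and the other
$y_j$ by $k$. The matrix $G=\Theta\cD^*\cD\Theta$ is quadratic in $X$ and has size
at most $mn^{k+1}$. By Step 2, the compression of multiplication by $G$ to
polynomials of degree at most $d$ has its spectrum in $[c_0,C_0k^2]$, for some
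constants $c_0,C_0$.

Put $T=I-G/(C_0k^2)$, $\eta=c_0/(C_0k^2)$ and $l=\lfloor d/2\rfloor$. On constant
vectors, $T^l$ agrees with the $l$-th power of the compression of $T$. Hence
$\E\tr T^{2l}\le mn^{k+1}(1-\eta)^{2l}$, and
\[
\Pb\bigl(\lambda_{\min}(G)\le c_0/2\bigr)\le
mn^{k+1}\Bigl(\frac{1-\eta}{1-\eta/2}\Bigr)^{2l}\le mn^{k+1}e^{-\eta l}\to0.
\]
Outside this event,
$|\cD y|^2\ge\frac{c_0}2|\Theta^{-1}y|^2\ge\frac{c_0}{2k}|y_0|^2$ for every
vector $y$.
\end{proof}

\subsection{The extreme eigenvalues}
We now normalize the GE by $\|S\|=1$.

\begin{lemma}\label{flat}
With probability tending to one, there is an orthogonal projector $E$ of some
rank $s\ge1$ such that
\[
\tr(SE)\ge cs,\qquad\sum\|[E,Q_i]\|_2^2\le Cs/\sqrt{\log m}.
\]
\end{lemma}
\begin{proof}
We work on the event where Lemma~\ref{hardy} holds and $\|X\|\le C\sqrt m$.

\emph{Step 1: a test vector.} The matrices $Y_i=g^{-1}X_iB_i^{1/2}$ satisfy
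$Y_i^*Y_i=I$ and $Y_iY_i^*=Q_i$. Write $\sigma_j=\sigma_j^Y$ and
$\tau_j=\tau_j^Y$. By \eqref{tight}, \eqref{unitary} and \eqref{compl},
\[
\sigma_0\sigma_0^*=xI,\qquad
\frac{\sigma_j^*\sigma_j}{a_j}+\frac{\tau_j^*\tau_j}{b_j}=I,\qquad
\tau_j\tau_j^*+\sigma_{j+1}\sigma_{j+1}^*=xI.
\]
Choose a unit vector $u_0$ with $gu_0=u_0$, and define
$w_j=p_j^{-1/2}\sigma_j^*u_j$ and $u_{j+1}=q_j^{-1/2}\tau_jw_j$. The relations
above show inductively that $\sigma_j\sigma_j^*u_j=p_ju_j$ and
$\tau_j^*\tau_jw_j=q_jw_j$. So all these are unit vectors, and
\[
\sigma_jw_j=\sqrt{p_j}\,u_j,\qquad\tau_j^*u_{j+1}=\sqrt{q_j}\,w_j.
\]
Put $y_{ji}=(1-j/k)(B_i^{1/2}\otimes I)w_{ji}$. Since $X_iB_i^{1/2}=gY_i$, we have
\[
D_jy=k^{-1}(g\otimes I)u_j,\qquad Xy_0=\sqrt x\,u_0.
\]
The second equation gives $m|y_0|^2\ge c$.

Let $Z_j$ be the partial trace of $u_ju_j^*$ over $\cH_j$. It is a positive
semidefinite $m\times m$ matrix of trace $1$, and so is $Z=(Z_1+\dots+Z_k)/k$.
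Lemma~\ref{hardy} gives
\begin{equation}\label{mass}
\tr(SZ)=\frac1k\sum_{j=1}^k|(g\otimes I)u_j|^2\ge c_1
\end{equation}
for a constant $c_1>0$.

\emph{Step 2: $Z$ is almost invariant.} Let $\Omega_{ji}$ be the partial trace of
$w_{ji}w_{ji}^*$ over $\cK_j$. We decompose $(Y_i^*\otimes I)u_j$ according to
\eqref{compl}, and apply the unitary map \eqref{unitary} to
$((Y_i\otimes I)w_{ji})_i$. This gives, respectively,
\[
Y_i^*Z_jY_i=p_j\Omega_{ji}+q_{j-1}\Omega_{j-1,i},\qquad
\sum_iY_i\Omega_{ji}Y_i^*=\frac{p_j}{a_j}Z_j+\frac{q_j}{b_j}Z_{j+1}.
\]
As $p_j+q_{j-1}=x$ and $p_j/a_j+q_j/b_j=1$, it follows for $j\ge1$ that
\[
\sum_iQ_iZ_jQ_i-xZ_j=\frac{p_jq_j}{b_j}(Z_{j+1}-Z_j)
+\frac{p_{j-1}q_{j-1}}{a_{j-1}}(Z_{j-1}-Z_j).
\]
The coefficients converge exponentially fast. Summation by parts shows that
$xZ-\sum Q_iZQ_i$ has trace norm at most $C/k$.

\emph{Step 3: a level set of $Z$.} Let $(v_e)$ be an orthonormal eigenbasis of
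$Z$, with eigenvalues $z_e$. The weights $W_{ef}=\sum_i|v_e^*Q_iv_f|^2$ are
symmetric, with row sums $x$. Pair $xZ-\sum Q_iZQ_i$ with $\log(Z+I/m)$, which has
norm at most $\log m$. Since $(t-t')\log(t/t')\ge(t-t')^2/(t+t')$, we get
\[
\sum_{e,f}W_{ef}\frac{(z_e-z_f)^2}{z_e+z_f+2/m}\le\frac{C\log m}k.
\]
As $\sum W_{ef}(z_e+z_f+2/m)=4x$, Cauchy--Schwarz gives
$\sum W_{ef}|z_e-z_f|\le\eta$, with $\eta=C/\sqrt{\log m}$.

Let $E_t$ be the spectral projector of $Z$ for $(t,\infty)$. Then
\[
\int_0^\infty E_t\,dt=Z,\qquad
\int_0^\infty\sum_i\|[E_t,Q_i]\|_2^2\,dt=\sum W_{ef}|z_e-z_f|\le\eta.
\]
By \eqref{mass}, there is thus a $t$ with
\[
\tr(SE_t)>\frac{c_1}3\tr E_t+\frac{c_1}{3\eta}\sum\|[E_t,Q_i]\|_2^2.
\]
Since $\tr(SE_t)\le\tr E_t$, the projector $E=E_t$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fixed}]
With probability tending to one, the conclusions of Lemmas~\ref{angles} and
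\ref{flat} hold for the sample and for its orthogonal complement.

Let $z=gE$. This matrix has rank $s$, and $\|z\|\le1$ and $\|z\|_2^2\ge cs$. Hence
$N_z(t_0)\ge c_2s$ for some constants $t_0,c_2>0$. Moreover
$(I-P_i)zQ_i=(I-P_i)g[E,Q_i]$, so that $e(z)\le Cs/\sqrt{\log m}$.

Suppose that $s\le m/2$. By Lemma~\ref{growth}, each of any fixed number of steps
$t_0\to\omega t_0\to\omega^2t_0\to\cdots$ increases $N_z$ by at least
$cc_2s-o(s)$. For large $m$, this contradicts $N_z\le s$. Therefore $s>m/2$, and
\[
N_g(t_0)\ge N_z(t_0)\ge c_2m/2.
\]
The same conclusion for the orthogonal complements, whose GE is $S^{-1}$, says
that at least $c_2m/2$ eigenvalues of $g$ are smaller than
$\lambda_{\min}(g)/t_0$.

Finally, apply Lemma~\ref{growth} to $g$, for which $e(g)=0$. After a bounded
number $l$ of steps, $N_g(\omega^lt_0)>m-c_2m/2$. Some eigenvalue of $g$ thus lies
between $\omega^lt_0$ and $\lambda_{\min}(g)/t_0$. So
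$\lambda_{\min}(g)\ge\omega^lt_0^2$, while $\|g\|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reduced}]
It suffices to show that every sequence of reduced triples has a subsequence
along which $\delta/\sqrt\rho$ is bounded in probability. If $x$ is unbounded,
then $\rho\to0$ along a subsequence, and Theorem~\ref{tail} applies. Otherwise
$\rho$ is bounded below, and we need only bound $\delta$. Along a subsequence,
one of three cases occurs.
\begin{itemize}
\item $n\to\infty$. Then Lemma~\ref{many} applies.
\item $n$ is constant and $m\to\infty$. Then Proposition~\ref{fixed} applies.
\item The triple is constant. Then $\delta$ has a fixed law and is almost surely
finite.\qedhere
\end{itemize}
\end{proof}

Together with Section 4, this completes the proof of Theorem~\ref{main}.

\end{document}
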